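# Consistency under Multiple Versions of Treatment: Single-Cover Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment recorded under one name may be delivered in several unobserved versions. Yoshikawa and Kawano (2026) model these versions by a mixture of experts and show that a plug-in Horvitz–Thompson estimator of each mean potential outcome is consistent. Their proof invokes consistency of the maximum likelihood estimator under unspecified regularity conditions and then applies a uniform law of large numbers. In this paper, we replace both steps by one short covering argument that never requires the fitted parameters to converge. The only limit theorems used are dominated convergence and the strong law for real random variables. The proof needs no further regularity conditions and gives almost sure convergence.

**Keywords:** causal inference · multiple versions of treatment · mixture-of-experts · strong consistency

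## 1 Introduction

Potential outcomes are usually defined on the premise that a treatment is implemented in only one way. When several implementations exist, a comparison of treatments averages over them (VanderWeele and Hernán, 2013). To compare implementations that were never recorded, Yoshikawa and Kawano (2026) represent them as the components of a mixture of experts (MoE; Jacobs et al., 1991). Their main result, Theorem 1, is the consistency of an inverse probability weighting (IPW) estimator built from the fitted model.

Their proof, the only one we know of, has three stages. Two propositions and a conditioning argument identify the target. Their Lemma 1 then asserts that the fitted parameters converge, by appeal to standard regularity conditions. Finally, a uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4) and the continuous mapping theorem transfer this convergence to the estimator.

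The second stage belongs to a literature that goes back to Wald (1949). Redner (1981) treats nonidentifiable models, and Mendes and Jiang (2011) treat MoE models. Chafaï and Concordet (2007) and Chen (2017) give streamlined proofs without uniform laws. For a fixed number of components, their general theorems leave an integrability condition on the likelihood ratio to be checked. Their conclusions also concern the parameters, so the third stage remains necessary.

In this study, we merge the last two stages. At each parameter value, either the square root of the likelihood ratio has mean below one, or the IPW summand equals its value at the true parameter. A single finite cover turns this alternative into the theorem. The required integrability follows from one Gaussian integral that does not depend on the covariates. We also shorten the first stage by cancelling the gating probability in the IPW weight.

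The devices we use are classical. Local suprema and finite covers are due to Wald (1949). Square roots of likelihood ratios come from the Hellinger approach to consistency, as in van de Geer (1993). A local supremum of the plug-in error underlies Lemma 4.3 of Newey and McFadden (1994). Bounding the numerator of a likelihood ratio by a constant appears, for example, in Chen (2017, Example 2.1). Our contribution is to combine them into one complete argument for this estimator.

Section 2 recalls the causal assumptions. Section 3 defines the estimator and states the results, and Section 4 discusses their scope. The appendices contain all proofs.

## 2 Preliminaries

We adopt the setting of Yoshikawa and Kawano (2026). Units are independent and identically distributed, and we omit the index $i$ for a generic unit. We observe covariates $X\in\mathbb R^p$, a treatment $T\in\{0,\dots,J-1\}$ and an outcome $Y\in\mathbb R$.

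A unit with $T=t$ receives an unobserved substantive version $K^{(t)}$ from a finite set $\mathcal K^{(t)}$. It also has a statistical version $V^{(t)}$ in a finite set $\mathcal V^{(t)}$, which labels its mixture component. Write $Z^{(t,k)}=\mathbf 1\{T=t,\,K^{(t)}=k\}$. As in the source paper, every potential outcome $Y^{(t,k)}$ is integrable.

**Assumption 1 (Consistency).** If $Z^{(t,k)}=1$, then $Y=Y^{(t,k)}$.

**Assumption 2 (Weak conditional exchangeability).** For every $(t,k)$, the variables $Y^{(t,k)}$ and $Z^{(t,k)}$ are independent given $X$.

**Assumption 3 (Positivity).** The probabilities $\Pr(T=t\mid X)$ and $\Pr(K^{(t)}=k\mid T=t,X)$ lie in $(0,1)$ almost surely.

**Assumption 4 (Causal alignment).** Each $t$ admits a surjection $h_t:\mathcal K^{(t)}\to\mathcal V^{(t)}$ such that, almost surely, $V^{(t)}=h_t(K^{(t)})$, and $Y^{(t,k)}=Y^{(t,k')}$ whenever $h_t(k)=h_t(k')$.

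Let $Y^{(t,v)}$ be the common value of $Y^{(t,k)}$ over $k\in h_t^{-1}(v)$. The target is $\psi_{t,v}=\mathbb E[Y^{(t,v)}]$. From now on, $(t,v)$ is fixed and $D=\mathbf 1\{T=t\}$.

## 3 Proposed Approach

### 3.1 Mixture-of-Experts Model and Estimation

The treatment probabilities $e_s(x;\zeta)=\Pr(T=s\mid X=x)$ and the gating probabilities $\pi_{t,u}(x;\eta_t)=\Pr(V^{(t)}=u\mid T=t,X=x)$ are multinomial logistic in $\tilde x=(1,x^\top)^\top$. Given $T=t$, $V^{(t)}=u$ and $X=x$, the outcome has the normal density $f_{t,u}(y\mid x;\gamma_{t,u})$ with mean $\beta_{t,u}^\top\tilde x$ and standard deviation $\sigma_{t,u}>0$, where $\gamma_{t,u}=(\beta_{t,u},\sigma_{t,u})$. With $\theta_t=(\eta_t,(\gamma_{t,u})_u)$, the outcome density under treatment $t$ is

$$
f_t(y\mid x;\theta_t)=\sum_{u\in\mathcal V^{(t)}}\pi_{t,u}(x;\eta_t)\,f_{t,u}(y\mid x;\gamma_{t,u}).
$$

Let $\Theta$ be the parameter space for $\alpha=(\zeta,\theta_t)$. Its elements are normalized as in the source paper: baseline coefficients are zero, and the experts are listed in lexicographic order. A star marks the true parameter and functions evaluated at it.

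The factor of one unit's likelihood that involves $\alpha$ is

$$
q(\alpha)=e_T(X;\zeta)\,f_t(Y\mid X;\theta_t)^{D}.
$$

It is positive and continuous in $\alpha$. The estimator $\widehat\alpha\in\Theta$ is defined by maximum likelihood (Yoshikawa and Kawano, 2026, (3.11)–(3.12)). Whether the treatment and outcome factors are maximized separately or jointly,

$$
\prod_{i=1}^n q_i(\widehat\alpha)\ \ge\ \prod_{i=1}^n q_i(\alpha^*). \tag{3.1}
$$

We use no other consequence of maximization.

### 3.2 IPW Representation

Let $r_{t,v}=\pi_{t,v}f_{t,v}/f_t$ be the posterior probability of version $v$. The Horvitz–Thompson estimator is $\widehat\psi^{\mathrm{HT}}_{t,v}=n^{-1}\sum_{i=1}^n g_i(\widehat\alpha)$, where

$$
g(\alpha)=\frac{D\,r_{t,v}(Y,X;\theta_t)}{e_t(X;\zeta)\,\pi_{t,v}(X;\eta_t)}\,Y
=\frac{D\,f_{t,v}(Y\mid X;\gamma_{t,v})}{e_t(X;\zeta)\,f_t(Y\mid X;\theta_t)}\,Y. \tag{3.2}
$$

The second form shows that the weight is a ratio of densities, so the mean can be computed directly.

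**Proposition 1.** *If Assumptions 1–4 hold and the models are correctly specified, then $g(\alpha^*)$ is integrable and $\mathbb E[g(\alpha^*)]=\psi_{t,v}$.*

Appendix A contains the computation.

### 3.3 Identifiability and Consistency of the IPW Estimator

The source theorem assumes, through the conditions of its Lemma 1, that the MoE is identifiable. That is, equality of the mixture densities on the support of $X$ forces $\theta_t=\theta_t^*$. By continuity, equality on the support is the same as almost sure equality. We need only the following consequence: for $\alpha\in\Theta$,

$$
f_t(\cdot\mid X;\theta_t)=f_t^*(\cdot\mid X)\ \text{ almost surely}
\quad\Longrightarrow\quad
\gamma_{t,v}=\gamma_{t,v}^*. \tag{3.3}
$$

**Theorem 1 (Strong consistency).** *Assume the following.*

1. *Assumptions 1–4 are satisfied.*
2. *The models of Section 3.1 are correctly specified with $\alpha^*\in\Theta$, the set $\Theta$ is compact, and (3.3) holds.*
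3. *$\mathbb E\big[\sup_{\alpha\in\Theta}|g(\alpha)|\big]<\infty$.*

*Then $\widehat\psi^{\mathrm{HT}}_{t,v}\to\psi_{t,v}$ almost surely, and hence in probability.*

We prove this in Appendix B. Each hypothesis follows from those of Theorem 1 of Yoshikawa and Kawano (2026), so their theorem is included. They also assume integrability of $Y$ and continuity of $g$, which are automatic in this setting. Taking differences gives strong consistency of the estimated contrast $\psi_{t',v'}-\psi_{t,v}$ whenever both pairs satisfy the hypotheses.

The source paper justifies its identifiability hypothesis by citing Jiang and Tanner (1999). The weaker condition (3.3) can be verified directly.

**Proposition 2.** *Suppose that the true expert parameters $\gamma^*_{t,u}$ are distinct and that the law of $X$ is not concentrated on finitely many affine hyperplanes. Then (3.3) holds.*

This supplement is proved in Appendix C and is not used in proving Theorem 1.

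## 4 Discussion and Extensions

The proof dispenses with a consistency theorem for the parameters, a uniform law of large numbers and the continuous mapping theorem. It also needs no separate exchangeability result for statistical versions. The coefficients $\zeta$ and $\eta_t$ need not be identified, $\alpha^*$ may lie on the boundary of $\Theta$, and the likelihood is controlled without any moment of $X$.

Like the source theorem, Theorem 1 concerns the maximum likelihood estimator. It also covers any output of the EM algorithm that lies in $\Theta$ and satisfies (3.1). We do not claim that EM reaches such a point from every initial value. One could instead read the source paper's regularity conditions as simply granting that the EM output is consistent. Convergence in probability then follows from a single ball of our cover, as noted at the end of Appendix B.

Normality enters the proof of Theorem 1 through two properties only. The expert densities are positive, continuous and uniformly bounded, and the square roots of the true expert densities have integrals bounded in $x$. The same proof applies to other expert families with these properties.

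## Appendix A. Proof of Proposition 1

Given $X$, the event $T=t$ has probability $e_t^*$, and on this event $Y$ has density $f_t^*$. These factors cancel the denominator on the right of (3.2), so

$$
\mathbb E[g(\alpha^*)\mid X]=\int y\,f^*_{t,v}(y\mid X)\,dy=\frac{\mathbb E[AY\mid X]}{\mathbb E[A\mid X]},
\qquad A:=\mathbf 1\{T=t,\,V^{(t)}=v\}.
$$

By Assumption 4, $A=\sum_k Z^{(t,k)}$, where $k$ runs over the nonempty set $h_t^{-1}(v)$. Thus $\mathbb E[A\mid X]>0$ by Assumption 3. Assumptions 1, 2 and 4, in that order, give

$$
\mathbb E[AY\mid X]
=\sum_k\mathbb E[Z^{(t,k)}Y^{(t,k)}\mid X]
=\sum_k\mathbb E[Z^{(t,k)}\mid X]\,\mathbb E[Y^{(t,k)}\mid X]
=\mathbb E[A\mid X]\,\mathbb E[Y^{(t,v)}\mid X].
$$

Hence $\mathbb E[g(\alpha^*)]=\mathbb E[Y^{(t,v)}]$. These expectations exist because the same computation with absolute values of the outcomes gives $\mathbb E|g(\alpha^*)|=\mathbb E|Y^{(t,v)}|<\infty$. ∎

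## Appendix B. Proof of Theorem 1

Put $S(\alpha)=\sqrt{q(\alpha)/q(\alpha^*)}$. Both $S$ and $g$ are continuous in $\alpha$. Every supremum below therefore equals a supremum over a countable set and is measurable.

**Lemma 1.** *Under condition 2 of Theorem 1:*

*(a) $\mathbb E\big[\sup_{\alpha\in\Theta}S(\alpha)\big]<\infty$.*

*(b) For each $\alpha\in\Theta$, either $\mathbb E[S(\alpha)]<1$ or $g(\alpha)=g(\alpha^*)$ almost surely.*

*Proof.* (a) On the compact set $\Theta$, the standard deviations are bounded away from zero, so $q(\alpha)$ is bounded by a constant. It remains to integrate $q(\alpha^*)^{-1/2}$. Since $\sqrt{f_t^*}\le\sum_u\sqrt{f^*_{t,u}}$,

$$
\mathbb E\big[q(\alpha^*)^{-1/2}\mid X\big]
=\sum_{s\ne t}\sqrt{e_s^*}+\sqrt{e_t^*}\int\sqrt{f_t^*}\,dy
\le J-1+\sum_u\big(8\pi\,\sigma_{t,u}^{*2}\big)^{1/4}.
$$

(b) We have $\mathbb E[S(\alpha)^2\mid X]=\sum_{s\neq t}e_s+e_t\int f_t\,dy=1$, and therefore

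$$
\mathbb E[S(\alpha)]=1-\tfrac12\,\mathbb E\big[(S(\alpha)-1)^2\big].
$$

This is less than one unless $S(\alpha)=1$ almost surely. In that case, since $e_t^*f_t^*>0$, for almost every value of $X$ we have $e_tf_t=e_t^*f_t^*$ as functions of $y$. Integrating over $y$ gives $e_t=e_t^*$, and hence $f_t=f_t^*$. Now (3.3) gives $\gamma_{t,v}=\gamma_{t,v}^*$, and (3.2) gives $g(\alpha)=g(\alpha^*)$ almost surely. ∎

*Proof of Theorem 1.* Fix $\varepsilon>0$ and define

$$
G(\alpha)=\frac{|g(\alpha)-g(\alpha^*)|}{\varepsilon},
\qquad
B_n=\Big\{\frac1n\sum_{i=1}^nG_i(\widehat\alpha)\ge1\Big\}.
$$

By (3.1) and the inequality of arithmetic and geometric means, $n^{-1}\sum_iS_i(\widehat\alpha)\ge1$. Thus, on $B_n$, *both* $S$ and $G$ have sample mean at least one at $\widehat\alpha$.

At each fixed $\alpha\in\Theta$, however, Lemma 1(b) provides an $F\in\{S,G\}$ with $\mathbb E[F(\alpha)]<1$. This $F$ is continuous, and $\sup_\Theta F$ is integrable by Lemma 1(a) or condition 3. By dominated convergence, a sufficiently small open ball $U$ about $\alpha$ satisfies

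$$
\mathbb E[W]<1,\qquad W:=\sup_{\alpha'\in U\cap\Theta}F(\alpha').
$$

Finitely many of these balls cover $\Theta$. Let $W^{(1)},\dots,W^{(m)}$ be the corresponding variables. Since $\widehat\alpha$ lies in one of the balls,

$$
B_n\subset\bigcup_{j=1}^m\Big\{\frac1n\sum_{i=1}^nW_i^{(j)}\ge1\Big\}.
$$

By the strong law of large numbers, almost surely the right-hand side occurs for only finitely many $n$. Taking $\varepsilon=1,\tfrac12,\tfrac13,\dots$, we obtain

$$
\frac1n\sum_{i=1}^n\big|g_i(\widehat\alpha)-g_i(\alpha^*)\big|\to0\quad\text{almost surely}.
$$

Finally, $n^{-1}\sum_ig_i(\alpha^*)\to\psi_{t,v}$ almost surely by the strong law and Proposition 1. ∎

*Remark.* Suppose that $\widehat\alpha\to\alpha^*$ in probability is granted in place of (3.1). Use only the ball $U$ about $\alpha^*$, with $F=G$. Then $\Pr(B_n)\le\Pr(\widehat\alpha\notin U)+\Pr(n^{-1}\sum_iW_i\ge1)\to0$, so $\widehat\psi^{\mathrm{HT}}_{t,v}\to\psi_{t,v}$ in probability. This case is essentially Lemma 4.3 of Newey and McFadden (1994).

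## Appendix C. Proof of Proposition 2

Let $\alpha\in\Theta$ satisfy the premise of (3.3). For any two different regression vectors $\beta,\beta'$ among those of $\theta_t$ and $\theta_t^*$, the set $\{x:(\beta-\beta')^\top\tilde x=0\}$ is empty or an affine hyperplane. We may therefore choose an $x$ outside all these sets at which the two mixture densities agree. At this $x$, different expert parameters give different normal densities.

Distinct normal densities are linearly independent, by the tail argument of Teicher (1963). Indeed, suppose that a linear combination with nonzero coefficients vanishes. Divide it by the density with the largest variance, breaking ties by the largest mean, and let $y\to\infty$. The coefficient of that density must be zero, a contradiction.

All gating probabilities are positive, so the two mixtures have the same set of expert parameters. The true list has no repetitions, and the lists have equal length, so the other list has none either. Both are in lexicographic order, and hence $\gamma_{t,u}=\gamma_{t,u}^*$ for every $u$. ∎
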